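\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{AoI-Based Channel Scheduling for Remote Estimation: The Exact Stability Threshold under Unknown Channel Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Remote estimation lets a server track unstable plants from packets sent over lossy wireless channels. Exact conditions for a bounded mean-square error are available when the channel statistics are known. When they are unknown, bandit algorithms can find the best channel, but it has not been determined which plants can be tracked while this learning takes place. We solve this problem for any number of sensors and channels, with memoryless losses or Markov fading whose state is reported after each slot. Let $\alpha$ be the largest squared spectral radius of the plants. We give a constant $\kappa^*$, defined by a max--min problem over the convex hull of the candidate log-probabilities, such that a stabilizing scheduler exists if $\alpha\kappa^*<1$ and none exists if $\alpha\kappa^*>1$. The proof expresses the tail of the age of information (AoI) through products of channel probabilities. The scheduler combines oldest-first channel matching with online gradient ascent, and it also tolerates sufficiently sparse breakpoints and slow drift. For memoryless channels we obtain closed forms, the threshold under arbitrary time variation, and logarithmic regret for one sensor. Two consequences stand out. No learning rule, Thompson sampling included, attains the threshold for known statistics. Moreover, adding a second unstable plant can make an unstabilizable system stabilizable.
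\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} sensors increasingly carry the measurements on which industrial monitoring and networked control depend. Each sensor observes a dynamical plant and reports to a remote server. While its packets are being lost, the server can only predict the state. If the plant is unstable, the prediction error grows exponentially with the length of the outage. The first design question is therefore whether any scheduler keeps the mean-square error bounded.

For known channel statistics this question is well understood. Sinopoli et al. \cite{sinopoli} discovered a critical loss probability for Kalman filtering. When the sensor transmits its local estimate, the condition is $\rho^2q<1$, where $\rho$ is the spectral radius of the plant and $q$ is the loss probability \cite{xu,schenato}. Liu et al. treated Markov fading \cite{liu1}, and then obtained necessary and sufficient conditions for many sensors sharing many Markov or semi-Markov channels \cite{liu2,liu3}.

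In practice the statistics have to be learned. Gatsis and Pappas \cite{gatsis} bounded the number of channel samples needed to verify stability with a given confidence. Leong et al. \cite{leong} introduced the online problem, in which one sensor chooses among memoryless channels with unknown loss probabilities. They proposed multi-armed bandit (MAB) rules, and reported stability and regret guarantees when the best channel meets the condition for known statistics. However, an exponential cost is governed by rare events, and Fan and Glynn \cite{fan} showed that efficient bandit algorithms have heavy regret tails. Finding the best channel almost surely therefore need not bound the expected error.

A parallel literature uses the age of information (AoI) as the objective of channel learning. Bhandari et al. \cite{bhandari} formulated AoI bandits and proposed rules that consult the current age. Li et al. \cite{li} scheduled several federated learning clients over non-stationary channels. They reduce the application's error to the clients' AoI and expand the AoI in products of failure probabilities. They also rotate clients through channels, override the learner when the age passes a threshold, and give stale clients priority in channel matching. Wang et al. \cite{wang} recently related AoI regret to channel regret under drift. These works use a cost linear in the age, for which a long outage of exponentially small probability is harmless.

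We carry the approach of \cite{li} to remote estimation, where such outages decide stability. We know of no earlier exact stability threshold under unknown statistics, even for one sensor and two channels. Our results are the following.
\begin{itemize}
\item We determine the threshold for any numbers of sensors and channels and any compact family of Markov fading laws with a common irreducible support. The converse covers all adaptive randomized schedulers. The matching scheduler also handles piecewise-stationary and slowly drifting channels. Known statistics are the special case of a family with one member.
\item For memoryless channels with unknown labels, we evaluate the threshold in closed form for one sensor and for at least as many sensors as channels. We also determine it for extremely non-stationary channels.
\item We show that a good enough best channel does not suffice for stability, whatever learning rule is used. Below the correct threshold, an AoI-aware rule gives one sensor logarithmic estimation regret.
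\end{itemize}

Several tools are borrowed. The converse uses the Hellinger transform \cite{lecam} and an eigenvector argument from risk-sensitive control \cite{howard}. The scheduler uses Zinkevich's online gradient method \cite{zinkevich}. Responding optimally to a no-regret learner is a device familiar from approachability theory \cite{abernethy}. The new step is to run that learner on the convex hull of the log-probabilities, where its guarantee meets the Hellinger bound exactly.

Section II describes the system, and Section III states the threshold. Section IV gives the lower bounds and the schedulers. Section V treats unlabeled channels and regret. Section VI gives numerical values, and Section VII closes the paper.

\section{System Model}
We first describe the estimation procedure and then the channels.

\subsection{Procedure of Remote Estimation}
There are $M\ge1$ sensors, $N\ge2$ channels and one server. Put $m=\min\{M,N\}$. Sensor $i$ observes a plant
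\begin{equation}
s_i(t+1)=A_is_i(t)+\omega_i(t),
\end{equation}
where $\omega_i$ is white Gaussian noise with covariance $W_i$. The plants and measurements are independent of the channels. Slot $t=1,2,\dots$ has four steps.

\noindent$\bullet$ \textbf{(Step 1 Local Filtering)} Each sensor updates a steady-state Kalman filter with error covariance $\Sigma_i$.

\noindent$\bullet$ \textbf{(Step 2 Channel Matching)} The server assigns distinct channels to some of the sensors, at most one to each. Its choice may depend on all past channel feedback and on an independent random seed.

\noindent$\bullet$ \textbf{(Step 3 Uploading)} Each matched sensor sends its current estimate. The server learns which transmissions succeeded.

\noindent$\bullet$ \textbf{(Step 4 Remote Update)} The server propagates the latest estimate it holds for each plant. Starting from $a_i(0)=0$, the AoI evolves as
\begin{equation}
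a_i(t)=\begin{cases}0,&\text{if sensor $i$ delivers in slot $t$},\\ a_i(t-1)+1,&\text{otherwise}.\end{cases}
\end{equation}

The mean-square error of plant $i$ at age $a$ is
\begin{equation}\label{eq:cost}
c_i(a)=\operatorname{tr}\Big(A_i^a\Sigma_i(A_i^a)^{\top}+\sum_{j=0}^{a-1}A_i^jW_i(A_i^j)^{\top}\Big).
\end{equation}

\subsection{Wireless Network with Unknown Statistics}
A fading state $x_t$ moves in a finite set $\X$ with transition matrix $P$, from a known state $x_0$. Given the past and $x_t=y$, the channels act independently. Channel $k$ succeeds with probability $\mu_k(y)$ and fails with probability $q_k(y)=1-\mu_k(y)$. The server learns $x_t$ at the end of slot $t$. The channels are \emph{memoryless} if $|\X|=1$. In that case the only feedback is the outcome on each channel used, and $M=1$ gives the model of \cite{leong}.

The channel law $\theta$ is the vector listing all the numbers $P(x,y)$, $\mu_k(y)$ and $q_k(y)$. The server knows only a family $\F$ of possible laws. Slot $t$ is governed by a law $\theta_t\in\F$, and the sequence $(\theta_t)$ is fixed in advance. It is constant for \emph{stationary} channels, changes at occasional unknown breakpoints for \emph{piecewise-stationary} channels, and is arbitrary for \emph{extremely non-stationary} channels.

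\section{Problem Formulation and Stability Analysis}

\subsection{Problem Formulation}
A scheduler \emph{stabilizes} a class of channel sequences if, for every sequence in the class,
\begin{equation}\label{eq:stable}
\sup_{t\ge1}\sum_{i=1}^M\E[c_i(a_i(t))]<\infty .
\end{equation}
The expectation covers the channel outcomes and the scheduler's choices. The problem is to decide when such a scheduler exists, and to construct it.

\subsection{Stability Analysis}
We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm. Two assumptions hold throughout.

\noindent\textbf{\textit{Assumption 1. (Unstable plants)}} Every $W_i$ is positive definite, and $\alpha=\max_i\rho(A_i)^2>1$.

\noindent\textbf{\textit{Assumption 2. (Common support)}} The family $\F$ is compact. Each coordinate of $\theta$ is either zero on all of $\F$ or positive on all of $\F$, and $P$ is irreducible. In statements about memoryless channels we take $0<\mu_k<1$ and identify $\theta$ with $\mu$.

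Let $\mathcal E$ be the set of positive coordinates, and define the compact convex set
\begin{equation}
\C=\operatorname{conv}\{\log\theta:\theta\in\F\}\subset\mathbb R^{\mathcal E}.
\end{equation}
Let $D$ be its diameter. We call a sequence $(\theta_t)$ \emph{$\nu$-slow} if the path $t\mapsto\log\theta_t$ has length at most $D(1+\nu n)$ on every interval of $n$ slots. This includes stationary sequences, and piecewise-stationary sequences whose breakpoints are at least $1/\nu$ slots apart.

For $v\in\C$, define $P_v(x,y)$, $\mu_{v,k}(y)$ and $q_{v,k}(y)$ by exponentiating the coordinates of $v$, with value zero outside $\mathcal E$. These numbers are weighted geometric means of probabilities. By the AM--GM inequality,
\begin{equation}\label{eq:sub}
\sum_yP_v(x,y)\le1,\quad b_{v,k}(y):=\mu_{v,k}(y)+q_{v,k}(y)\le1 .
\end{equation}

An \emph{action} is an ordered list $\bk=(k_1,\dots,k_m)$ of distinct channels. Put
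\begin{equation}\label{eq:H}
H_v(x,\bk,y)=P_v(x,y)\,q_{v,k_1}(y)\prod_{j=2}^m b_{v,k_j}(y).
\end{equation}
A \emph{selector} $\sigma$ assigns an action to each state. Let $H_{v,\sigma}$ be the matrix with entries $H_v(x,\sigma(x),y)$, and define
\begin{equation}\label{eq:kappa}
\kappa(v)=\min_\sigma\rho(H_{v,\sigma}),\qquad \kappa^*=\max_{v\in\C}\kappa(v).
\end{equation}
The maximum exists because $\kappa$ is continuous. For memoryless channels,
\begin{equation}\label{eq:memoryless}
\kappa^*=\max_{v\in\C}\ \min_{\bk}\ q_{v,k_1}\prod_{j=2}^m(\mu_{v,k_j}+q_{v,k_j}).
\end{equation}

\begin{theorem}\label{thm:main}
If $\alpha\kappa^*<1$, there are $\nu>0$ and a scheduler that stabilizes all $\nu$-slow sequences in $\F$, with one common bound in \eqref{eq:stable}.

If $\alpha\kappa^*>1$, then for every scheduler there is a stationary law $\theta\in\F$ such that
\begin{equation}\label{eq:diverge}
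\limsup_{t\to\infty}\Big(\sum_i\E_\theta[c_i(a_i(t))]\Big)^{1/t}\ge\alpha\kappa^*>1 .
\end{equation}
\end{theorem}
\noindent\textit{Proof:} The proof concludes Section IV.

\noindent\textbf{Remark 1:} If $\F=\{\theta\}$, every $b_{v,k}$ equals one. The condition becomes $\alpha\kappa(\log\theta)<1$, a spectral condition of the kind in \cite{liu2,liu3}. For memoryless channels it reads $\alpha\min_kq_k<1$. With unknown statistics, the test must also be passed at every weighted geometric mean of the candidate laws.

\noindent\textbf{Remark 2:} In \eqref{eq:H}, channel $k_1$ carries the sensor that is in outage. That sensor sees only failures for as long as the outage lasts. The factors $b_{v,k_j}$ measure what the other sensors' transmissions reveal in the meantime. Such a factor is below one exactly when the laws being averaged disagree about that channel in that state.

\subsection{Problem Transformation}
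Let $i^*$ be a plant with $\rho(A_{i^*})^2=\alpha$. The last summand in \eqref{eq:cost} gives a lower bound, and Gelfand's formula gives an upper bound for every $\beta>\alpha$:
\begin{align}
c_{i^*}(a)&\ge\lambda_{\min}(W_{i^*})\,\alpha^{a-1}&&(a\ge1),\label{eq:clow}\\
c_i(a)&\le C_\beta\,\beta^a&&(a\ge0,\ \text{all } i).\label{eq:cup}
\end{align}
It thus suffices to find the best exponential decay rate of $\PP(a_i(t)\ge n)$.

For a fixed channel schedule, this probability is a product of failure probabilities, as in \cite{bhandari} and \cite[Lemma 2]{li}. An adaptive scheduler requires a sum of such products. Encode the feedback of slot $t$ as a vector $z_t\in\{0,1\}^{\mathcal E}$. It marks the coordinate $P(x_{t-1},x_t)$. For each channel $k$ in use, it also marks $\mu_k(x_t)$ after a success and $q_k(x_t)$ after a failure. Hence $\|z_t\|^2\le m+1$.

Fix the scheduler's seed and the history up to slot $s$. The matchings are then functions of the feedback. By Assumption 2, the set of possible feedback paths does not depend on $(\theta_t)$. By the chain rule, each possible path has conditional probability
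\begin{equation}\label{eq:path}
\PP(z_{s+1},\dots,z_t)=\exp\sum_{\tau=s+1}^{t}\ip{\log\theta_\tau}{z_\tau}.
\end{equation}
The exponent is linear in $\log\theta_\tau$, and both halves of Theorem \ref{thm:main} rest on this fact.

\section{Channel Scheduling with Unknown Statistics}
We treat arbitrary variation first and slow variation second. In both cases the scheduler protects the oldest sensor, with ties broken arbitrarily. The next lemma shows that this protects every sensor.

\begin{lemma}\label{lem:oldest}
Suppose that sensor $i$ delivers nothing during an interval of slots. Then the currently oldest sensor delivers in at most $M-1$ slots of that interval.
\end{lemma}
\begin{proof}
A sensor that delivers in the interval is strictly younger than $i$ for the rest of it, so it cannot be the oldest again. There are $M-1$ sensors other than $i$.
\end{proof}

\subsection{Scheduling over Extremely Non-Stationary Channels}
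In this subsection the channels are memoryless. With $p$ ranging over probability vectors on the channels, let
\begin{equation}\label{eq:ke}
\kappa_{\rm e}=\min_p\max_{\mu\in\F}\sum_kp_kq_k .
\end{equation}

\begin{theorem}\label{thm:extreme}
No scheduler stabilizes all sequences in $\F$ if $\alpha\kappa_{\rm e}>1$. Some scheduler does so if $\alpha\kappa_{\rm e}<1$.
\end{theorem}
\begin{proof}
Fix a scheduler, and suppose that $\theta_1,\dots,\theta_t$ have been chosen. Let $p$ be the law of the channel of sensor $i^*$ in slot $t+1$, given $a_{i^*}(t)=t$. Count silence as channel 1, which only understates the failure probability. Choose $\theta_{t+1}$ with $\sum_kp_kq_k\ge\kappa_{\rm e}$. This defines a deterministic sequence with $\PP(a_{i^*}(t)=t)\ge\kappa_{\rm e}^t$ for all $t$. The first claim follows from \eqref{eq:clow}.

For the second claim, give the oldest sensor a channel drawn afresh in each slot from a minimizer $p$ of \eqref{eq:ke}. Whatever the past, it fails with probability at most $\kappa_{\rm e}$. Lemma \ref{lem:oldest} and a union bound over the exceptional slots give
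\[
\PP(a_i(t)\ge n)\le(n+1)^{M-1}\kappa_{\rm e}^{\,n-M+1}.
\]
Now use \eqref{eq:cup} with $\alpha<\beta<1/\kappa_{\rm e}$.
\end{proof}

\subsection{Scheduling over Stationary and Piecewise-Stationary Channels}
We return to general fading. We begin with a lower bound that holds for every scheduler, already on stationary channels.

\begin{theorem}\label{thm:lower}
There are finitely many laws $\theta^{(l)}\in\F$, probability weights $w_l$, an integer $s\ge0$ and a constant $c>0$ such that, for every scheduler, every sensor $i$ and every $n\ge1$,
\begin{equation}
\sum_lw_l\,\PP_{\theta^{(l)}}\big(a_i(s+n)\ge n\big)\ge c\,(\kappa^*)^n .
\end{equation}
\end{theorem}
\noindent\textit{Proof:} Appendix A contains the argument.

Algorithm \ref{alg} attains this rate. It keeps a point $v\in\C$ and acts optimally for the weights that $v$ defines. These weights need not form a probability law. The algorithm also has an age threshold $h$, as in the AoI-aware rules of \cite{bhandari,li}. Below the threshold any scheduler may run, so the algorithm can serve as a safeguard around an existing bandit rule.

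\begin{algorithm}[t]
\caption{AoI-Aware Log-Likelihood Gradient Scheduling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\C$, block length $B$, step $\eta$, integer threshold $h\ge0$
\STATE Choose any $v_1\in\C$.
\FOR{block $d=1,2,\dots$}
\STATE Choose $\sigma_d$ minimizing $\rho(H_{v_d,\sigma})$.
\FOR{$t=(d-1)B+1,\dots,dB$}
\IF{$\max_ia_i(t-1)\ge h$}
\STATE Let $(k_1,\dots,k_m)=\sigma_d(x_{t-1})$. Give channel $k_j$ to the $j$-th oldest sensor, for $j=1,\dots,m$.
\ELSE
\STATE Use any matching.
\ENDIF
\STATE Observe $z_t$.
\ENDFOR
\STATE Let $g_d$ be the sum of the $z_t$ in this block.
\STATE Let $v_{d+1}$ be the Euclidean projection of $v_d+\eta g_d$ onto $\C$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a slot \emph{guarded} if the age test in Algorithm \ref{alg} succeeds, and write $d(t)$ for the block containing slot $t$. The next lemma is the tracking bound of \cite{zinkevich} in block form. It holds for every feedback path, however unlikely.

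\begin{lemma}\label{lem:track}
Let $(\theta_t)$ be $\nu$-slow, and let $I$ be a union of consecutive blocks with $n$ slots in total. On every feedback path,
\begin{equation}
\sum_{t\in I}\ip{\log\theta_t-v_{d(t)}}{z_t}\le C_0+\gamma n ,
\end{equation}
where, with $\Gamma=D^2/\eta+DB\sqrt{m+1}$,
\[
C_0=\frac{D^2}{2\eta}+\Gamma,\qquad \gamma=\frac{\eta B(m+1)}2+\nu\Gamma .
\]
\end{lemma}
\begin{proof}
Let $u_d$ be the value of $\log\theta_t$ in the first slot of block $d$. Let $V\le D(1+\nu n)$ be the length of the path $\log\theta_t$ on $I$. Projection onto $\C$ does not increase the distance to $u_d$, so
\[
\ip{u_d-v_d}{g_d}\le\frac{\|v_d-u_d\|^2-\|v_{d+1}-u_d\|^2}{2\eta}+\frac\eta2\|g_d\|^2 .
\]
We have $\|g_d\|^2\le B^2(m+1)$ and
\[
\|v_{d+1}-u_{d+1}\|^2-\|v_{d+1}-u_d\|^2\le2D\|u_{d+1}-u_d\|.
\]
Summing over the $n/B$ blocks of $I$ gives
\[
\sum_d\ip{u_d-v_d}{g_d}\le\frac{D^2}{2\eta}+\frac{DV}{\eta}+\frac{\eta B(m+1)n}{2}.
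\]
Replacing $u_{d(t)}$ by $\log\theta_t$ in each slot adds at most $B\sqrt{m+1}\,V$. The bound on $V$ now gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa^*<\kappa'<1$. There are $B$, $\eta$, $\nu>0$ and $C<\infty$ such that Algorithm \ref{alg} satisfies
\begin{equation}
\PP(a_i(t)\ge n)\le C\,(\kappa')^{n-h}
\end{equation}
for all $\nu$-slow sequences and all $h$, $i$, $t$ and $n$.
\end{theorem}
\begin{proof}
Fix $r\in(\kappa^*,\kappa')$. The matrices $H_{v,\sigma}$ with $v\in\C$ and $\rho(H_{v,\sigma})\le\kappa^*$ form a compact set. Their resolvents are therefore uniformly bounded on the circle of radius $r$. By Cauchy's integral formula there is $c_1\ge1$ such that each of these matrices satisfies
\begin{equation}\label{eq:power}
\|H^j\|_\infty\le c_1r^j\qquad(j\ge0),
\end{equation}
where $\|\cdot\|_\infty$ is the maximum row sum. This applies to every matrix $H_{v_d,\sigma_d}$ that the algorithm selects. Choose $B$ large, then $\eta$ small, and then $\nu$ small, so that
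\begin{equation}\label{eq:choice}
r\,c_1^{1/B}e^{\gamma}<\kappa' .
\end{equation}

We may assume $h+2B<n\le t$. Indeed, $a_i(t)\le t$, and the bound is trivial for $n\le h+2B$ once $C\ge(\kappa')^{-2B}$. Let $I$ be the union of the whole blocks within the last $n-h$ slots up to $t$. It has $n'\ge n-h-2B$ slots.

Suppose $a_i(t)\ge n$. Then every slot of $I$ is guarded. By Lemma \ref{lem:oldest}, the first channel of the action fails in every slot of $I$ outside some set $J$ with $|J|\le M-1$. There are at most $(n'+1)^{M-1}$ such sets.

Fix $J$, the seed, and the history before $I$. Let $\mathcal A_J$ be the set of feedback paths on $I$ along which every slot is guarded and the first channel fails outside $J$. By \eqref{eq:path} and Lemma \ref{lem:track},
\begin{equation}\label{eq:swap}
\PP(\mathcal A_J)\le e^{C_0+\gamma n'}\sum_{\mathcal A_J}\ \prod_{\tau\in I}e^{\ip{v_{d(\tau)}}{z_\tau}} .
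\end{equation}

We bound this sum one block at a time, starting with the last. Once the path before block $d$ is fixed, so are $v_d$ and $\sigma_d$. Consider a guarded slot of that block with transition $x\to y$, and sum the weight over the allowed channel outcomes. Outside $J$ the result is the $(x,y)$ entry of $H_{v_d,\sigma_d}$. Inside $J$ it is at most $P_{v_d}(x,y)$, and $\|P_{v_d}\|_\infty\le1$ by \eqref{eq:sub}.

The total weight of the block is thus at most a row sum of a product of $B$ such matrices. If the block contains $j$ slots of $J$, the factors $H_{v_d,\sigma_d}$ form at most $j+1$ runs. By \eqref{eq:power}, the weight is at most $c_1^{j+1}r^{B-j}$, whatever the earlier path was. Hence the sum in \eqref{eq:swap} is at most $c_1^{n'/B+M}r^{n'-M}$.

Summing over $J$ and removing the conditioning, we obtain
\[
\PP(a_i(t)\ge n)\le e^{C_0}\Big(\frac{c_1}{r}\Big)^{M}(n'+1)^{M-1}\big(rc_1^{1/B}e^\gamma\big)^{n'} .
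\]
By \eqref{eq:choice}, this is at most a constant times $(\kappa')^{n'}$, and $(\kappa')^{n'}\le(\kappa')^{n-h-2B}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\alpha\kappa^*<1$, choose $\beta>\alpha$ and $\kappa'>\kappa^*$ with $\beta\kappa'<1$, and fix any $h$. Theorem \ref{thm:upper} and \eqref{eq:cup} give
\[
\E[c_i(a_i(t))]\le C_\beta C(\kappa')^{-h}\sum_{n\ge0}(\beta\kappa')^n<\infty .
\]
If $\alpha\kappa^*>1$, Theorem \ref{thm:lower} and \eqref{eq:clow} give, for some $c'>0$,
\[
\sum_lw_l\,\E_{\theta^{(l)}}[c_{i^*}(a_{i^*}(s+n))]\ge c'(\alpha\kappa^*)^n .
\]
One of the finitely many laws attains this bound for infinitely many $n$, which proves \eqref{eq:diverge}.
\end{proof}

\section{Unlabeled Channels and AoI-Aware Learning}
In this section the channels are memoryless.

\subsection{Closed-Form Thresholds}
Call $\F$ \emph{unlabeled} if it is invariant under permutations of the channels. This describes a server with no prior reason to prefer one channel. For a vector $\mu$, let $\tilde\mu_l$ and $\tilde q_l$ be the geometric means of the success and failure probabilities of its $l$ best channels.

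\begin{theorem}\label{thm:closed}
For $M=1$ and any family $\F$,
\begin{equation}\label{eq:one}
\kappa^*=\min_p\max_{\mu\in\F}\prod_kq_k^{p_k}.
\end{equation}
For an unlabeled family,
\begin{align}
\kappa^*&=\max_{\mu\in\F}\ \tilde q_N&&\text{if }M=1,\label{eq:gm}\\
\kappa^*&=\max_{\mu\in\F}\max_{1\le l\le N}\tilde q_l(\tilde q_l+\tilde\mu_l)^{l-1}&&\text{if }M\ge N.\label{eq:many}
\end{align}
\end{theorem}
\noindent\textit{Proof:} Appendix B contains the argument.

Formulas \eqref{eq:gm} and \eqref{eq:many} test each $\mu$ separately. In these two cases, knowing the success probabilities up to their order gives no better threshold than knowing only a compact unlabeled family whose members all pass the test.

Formula \eqref{eq:one} is attained by a weighted version of the channel rotation in \cite{li}. Let $p$ be a minimizer. At step $n$, use a channel $k(n)$ with the largest deficit, defined as $np_k$ minus the number of earlier uses of $k$. After each step the deficits exceed $-1$ and sum to zero, so they are bounded by $N$ in absolute value. Consequently there is $C$ with
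\begin{equation}\label{eq:rotation}
\prod_{j=1}^nq_{k(j)}\le C(\kappa^*)^n\qquad(\mu\in\F,\ n\ge0).
\end{equation}
For one sensor, then, feedback does not improve the threshold. Further sensors can improve it, but they never recover the value for known statistics.

\begin{corollary}\label{cor:price}
Fix any $M\ge1$, any $N\ge2$ and any plants satisfying Assumption 1. There are two stationary channel vectors, each with $\alpha\min_kq_k<1$, such that no scheduler stabilizes both.
\end{corollary}
\begin{proof}
Take $\mu$ with $q_1=1/\alpha$ and $q_1<q_k<1$ for $k\ge2$. Let $\theta$ be this law, and let $\theta'$ be the law with channels 1 and 2 exchanged. Put $v=(1-w)\log\theta+w\log\theta'$ with $0<w<1$. Then $b_{v,k}=1$ for $k\ge3$. In \eqref{eq:memoryless}, an action with $k_1=1$ has value at least
\[
q_{v,1}b_{v,2}=q_1\Big(q_2+\mu_2\Big(\frac{\mu_1q_2}{\mu_2q_1}\Big)^{w}\Big)>q_1 .
\]
The value of an action with $k_1\ne1$ tends to $q_{k_1}>q_1$ as $w\to0$. Hence $\alpha\kappa(v)>1$ for some small $w$. By continuity, this remains true after $q_1$ is slightly decreased. Now apply Theorem \ref{thm:main} to $\F=\{\theta,\theta'\}$.
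\end{proof}

\noindent\textbf{Remark 3:} Consider a rule that treats channel labels symmetrically, such as Thompson sampling with identical priors, or $\epsilon$-greedy or UCB with random tie-breaking. Its expected error is the same under all permutations of $\mu$. For $M=1$, Theorem \ref{thm:main} and \eqref{eq:gm} show that it is unstable at every $\mu$ with $\alpha\tilde q_N>1$. Stability guarantees of the kind reported in \cite{leong} therefore need a stronger hypothesis than a good best channel, if the expectation includes the randomness of learning as in \eqref{eq:stable}. Almost-sure convergence to the best channel is not affected.

\subsection{Logarithmic Regret below the Threshold}
Rotation is stable but keeps using poor channels. We now combine it with the UCB rule \cite{auer}. Let $M=1$, let $\mu\in\F$ be stationary, and suppose $\alpha\kappa^*<1$. Put $q_*=\min_kq_k\le\kappa^*$. The steady-state error on the best channel and the estimation regret are
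\begin{align}
\bar c&=(1-q_*)\sum_{a\ge0}q_*^a\,c_1(a),\\
R(T)&=\sum_{t=1}^T\E[c_1(a_1(t))]-T\bar c .
\end{align}
Choose $\beta>\alpha$ and $r>\kappa^*$ with $\beta r<1$, and set
\[
h_j=\Big\lceil\frac{2\log j}{\log(1/(\beta r))}\Big\rceil,\qquad \Lambda=2+\frac{\log\beta}{\log(1/(\beta r))}.
\]

A \emph{cycle} consists of the attempts up to and including the next delivery. Cycle $j\le N$ makes its first attempt on channel $j$ and then follows the rotation. For $j>N$, let $n_k$ be the number of earlier cycles that began on channel $k$. Let $\hat\mu_k$ be the success rate of their first attempts, and put $\delta_k=\sqrt{\Lambda\log j/n_k}$.

Cycle $j$ begins on a channel $k$ maximizing $\hat\mu_k+\delta_k$. This channel is \emph{certified} if $1-\hat\mu_k+\delta_k\le r$. It is used for the first $h_j$ attempts if certified, and for one attempt otherwise. Any remaining attempts follow the rotation from its beginning.

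\begin{theorem}\label{thm:regret}
If $M=1$ and $\alpha\kappa^*<1$, this scheduler stabilizes every stationary $\mu\in\F$ and has $R(T)=O(\log T)$. The implied constant may depend on $\mu$, $\F$, $\beta$, $r$ and the plant.
\end{theorem}
\noindent\textit{Proof:} Appendix C contains the argument.

For one sensor the threshold thus separates logarithmic regret from exponential growth of the error.

\section{Numerical Results}
Table \ref{tab} evaluates the critical value of $\alpha$ when $\F$ consists of all permutations of one vector $\mu$. The entries come from the formulas above, and no simulation is involved. By symmetry, $\kappa_{\rm e}$ is here the arithmetic mean of the $q_k$.

\begin{table}[h]
\centering
\caption{Critical value of $\alpha$}\label{tab}
\begin{tabular}{lcccc}
\hline
 & Known & \multicolumn{2}{c}{Unknown, stationary} & Arbitrary\\
$\mu$ & statistics & $M\ge N$ & $M=1$ & variation\\
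\hline
$(0.8,0.2)$ & 5 & 3.125 & 2.5 & 2\\
$(0.9,0.1)$ & 10 & 5.56 & 3.33 & 2\\
$(0.99,0.5)$ & 100 & 18.27 & 14.14 & 3.92\\
$(0.9,0.1,0.1)$ & 10 & 5.56 & 2.31 & 1.58\\
\hline
\end{tabular}
\end{table}

\textit{Effect of unknown statistics:} Take the second row and a scalar plant with $A=2$, so that $\alpha=4$. With known labels, $\alpha q_*=0.4$ and the error is bounded. With unknown labels and one sensor, $\alpha\kappa^*=1.2$. Every scheduler then has exponentially growing error under one of the two labelings.

\textit{Effect of the number of sensors:} Add a second copy of this plant and keep the same two channels. Now $\kappa^*=0.3(0.3+0.3)=0.18$ and $\alpha\kappa^*=0.72$, so Algorithm \ref{alg} stabilizes both plants. The younger sensor's transmissions test the other channel while the older sensor is in outage.

\section{Conclusions}
The stability threshold for remote estimation over unknown channels is $\alpha\kappa^*=1$, where $\kappa^*$ is the worst outage rate over weighted geometric means of the candidate laws. Oldest-first matching driven by online gradient ascent attains it, also under sparse breakpoints and slow drift. Learning has a price in stability, and additional sensors can lower that price. We have not decided the case of equality, and our analysis does not cover fading states that remain hidden from the server.

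\appendices
\section{Proof of Theorem \ref{thm:lower}}
Choose $v\in\C$ with $\kappa(v)=\kappa^*$, and write it as a finite convex combination $v=\sum_lw_l\log\theta^{(l)}$.

We first find $f:\X\to[0,1]$ with $\max f=1$ and
\begin{equation}\label{eq:eigen}
\sum_yH_v(x,\bk,y)f(y)\ge\kappa^*f(x)\quad\text{for all }x,\bk .
\end{equation}
For $\delta>0$, define
\[
(T_\delta f)(x)=\min_{\bk}\sum_y\big(H_v(x,\bk,y)+\delta\big)f(y).
\]
The map $f\mapsto T_\delta f/\|T_\delta f\|_1$ is continuous and sends the probability simplex into itself. Brouwer's theorem gives $T_\delta f_\delta=r_\delta f_\delta$ with $f_\delta$ strictly positive. Let $\sigma$ attain the minima at $f_\delta$. Then $f_\delta$ is a positive eigenvector of the positive matrix $H_{v,\sigma}+\delta\mathbf 1\mathbf 1^\top$. By the Perron--Frobenius theorem,
\[
r_\delta=\rho(H_{v,\sigma}+\delta\mathbf 1\mathbf 1^\top)\ge\rho(H_{v,\sigma})\ge\kappa^* .
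\]
Take a limit point of $f_\delta$ as $\delta\to0$ and rescale it. This gives \eqref{eq:eigen}.

Fix the scheduler's seed. Give each possible feedback path the weight $\exp\sum_\tau\ip{v}{z_\tau}$. By \eqref{eq:path} and the weighted AM--GM inequality,
\begin{equation}\label{eq:amgm}
\sum_lw_l\,\PP_{\theta^{(l)}}(z_1,\dots,z_t)\ge\exp\sum_{\tau\le t}\ip{v}{z_\tau}.
\end{equation}

Choose $x^*$ with $f(x^*)=1$. By irreducibility, $x^*$ can be reached from $x_0$ in exactly $s$ steps for some $s<|\X|$. Fix one possible feedback path of length $s$ that ends in $x^*$. Its weight is at least
\[
c=\Big(\min_{e\in\mathcal E}\exp(v_e)\Big)^{(m+1)s}>0,
\]
which depends on neither the scheduler nor the seed.

Consider the continuations of this path by $n$ slots in which sensor $i$ delivers nothing. Let $U_n$ be the sum, over these extended paths, of the weight times $f(x_{s+n})$. Then $U_0\ge c$. We claim that $U_{n+1}\ge\kappa^*U_n$.

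Take a path counted in $U_n$. Let $x$ be its last state and $S$ the set of channels used next, so $|S|\le m$. Sum the one-slot weight over the outcomes with next state $y$ and no delivery by $i$. If $i$ is on channel $k$, the sum is
\[
P_v(x,y)\,q_{v,k}(y)\prod_{k'\in S\setminus\{k\}}b_{v,k'}(y).
\]
If $i$ is silent, it is $P_v(x,y)\prod_{k'\in S}b_{v,k'}(y)$. Extend $S$ to an action $\bk$, putting $k$ first in the former case. Since $q_{v,k'}\le b_{v,k'}\le1$, the sum is at least $H_v(x,\bk,y)$ for every $y$ in both cases. Multiplying by $f(y)$ and applying \eqref{eq:eigen} proves the claim.

Thus $U_n\ge c(\kappa^*)^n$. Every path counted in $U_n$ has $a_i(s+n)\ge n$, and $f\le1$. Summing \eqref{eq:amgm} over these paths and averaging over the seed gives the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:closed}}
For $M=1$, formula \eqref{eq:memoryless} reads
\[
\log\kappa^*=\max_{v\in\C}\min_p\sum_kp_k\log q_{v,k}.
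\]
The objective is bilinear in $(v,p)$, so the minimax theorem gives \eqref{eq:one}. For an unlabeled family, $\max_{\mu\in\F}\sum_kp_k\log q_k$ is convex and symmetric in $p$. The uniform vector therefore minimizes it, which gives \eqref{eq:gm}.

Now let $M\ge N$, so that every action uses all channels. Put $\phi(u)=\log(1+e^u)$. For $\xi\in\mathbb R^N$, let $\xi_{(1)}\ge\dots\ge\xi_{(N)}$ be its sorted entries, and let $\bar\xi_l$ be the mean of the first $l$ of them. Define
\[
F_l(\xi)=(l-1)\phi(\bar\xi_l)+\sum_{j>l}\phi(\xi_{(j)}),\qquad F=\max_lF_l .
\]
Let $L(v)=\sum_k\log q_{v,k}$ and $\xi_k(v)=\log(\mu_{v,k}/q_{v,k})$. Both are linear in $v$. Since $b_{v,k}=q_{v,k}(1+e^{\xi_k(v)})$,
\begin{equation}\label{eq:F1}
\log\kappa(v)=L(v)+F_1(\xi(v)).
\end{equation}
When $v=\log\theta$ for a member $\mu$ of $\F$, substitution gives
\begin{equation}\label{eq:Fl}
L(v)+F_l(\xi(v))=\log\big(\tilde q_l(\tilde q_l+\tilde\mu_l)^{l-1}\big).
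\end{equation}

Average such a $v$ over the permutations of its $l$ best channels. The result lies in $\C$ and has the same value of $L$. Its $l$ largest log-odds all equal $\bar\xi_l$, and the others are unchanged. By \eqref{eq:F1}, its value of $\log\kappa$ is the quantity in \eqref{eq:Fl}. This proves ``$\ge$'' in \eqref{eq:many}.

For ``$\le$'' it suffices to show that $F$ is convex. Indeed, $L(v)+F(\xi(v))$ is then a convex upper bound on $\log\kappa(v)$. Its maximum over $\C$ is attained at some $\log\theta$ with $\theta\in\F$, where \eqref{eq:Fl} applies.

We show that $F$ has a subgradient at every $\xi$. By symmetry, assume that $\xi$ is sorted. Let $l$ be the largest index with $F_l(\xi)=F(\xi)$, and put
\[
y_j=\frac{l-1}{l}\phi'(\bar\xi_l)\ \ (j\le l),\qquad y_j=\phi'(\xi_j)\ \ (j>l).
\]
We claim that $y$ is nonincreasing. Only the inequality $y_l\ge y_{l+1}$ for $l<N$ needs proof. The function
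\[
\psi(u)=(l-1)\phi(\bar\xi_l-u/l)+\phi(\xi_{l+1}+u)
\]
is convex, and $\psi'(0)=y_{l+1}-y_l$. At $u^*=\bar\xi_{l+1}-\xi_{l+1}\ge0$, both arguments of $\phi$ equal $\bar\xi_{l+1}$. Hence
\[
u^*\psi'(0)\le\psi(u^*)-\psi(0)=F_{l+1}(\xi)-F_l(\xi)<0,
\]
so $\psi'(0)<0$, as claimed.

For any $\xi'$, the convexity of $\phi$ and then the rearrangement inequality give
\begin{align*}
F(\xi')\ge F_l(\xi')&\ge F(\xi)+\sum_jy_j(\xi'_{(j)}-\xi_j)\\
&\ge F(\xi)+\ip{y}{\xi'-\xi}.
\end{align*}
Thus $y$ is a subgradient, and $F$ is convex. \hfill$\square$

\section{Proof of Theorem \ref{thm:regret}}
Here $C$ denotes constants that do not depend on $j$, $a$, $t$ or $T$. Let $\ell_j$ be the length of cycle $j$. Let $S_j(a)$ be the probability that $\ell_j>a$, given the history before that cycle. It is the product of the failure probabilities of the first $a$ planned attempts.

For $j>N$, let $G_j$ be the event that $|\hat\mu_k-\mu_k|\le\delta_k$ for all $k$ at the start of cycle $j$. Hoeffding's inequality, with a union bound over $k$ and $n_k$, gives
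\[
\PP(G_j^c)\le2Nj^{1-2\Lambda}.
\]
For $j\le N$, let $G_j$ be the sure event. On $G_j$, a certified channel has $q_k\le r$. So \eqref{eq:rotation} gives
\begin{equation}\label{eq:good}
S_j(a)\le Cr^a\quad\text{on }G_j .
\end{equation}
For $j>N$ we always have $S_j(a)\le Cr^{(a-h_j)^+}$. Hence $\sum_a\beta^aS_j(a)\le C\beta^{h_j}\le Cj^{2\Lambda-4}$, and
\begin{equation}\label{eq:bad}
\sum_{j\ge1}\E\Big[\mathbb I_{G_j^c}\sum_{a\ge0}\beta^aS_j(a)\Big]\le C\sum_{j\ge1}j^{-3}<\infty .
\end{equation}

\textit{Stability.} The event $a_1(t)=a$ requires that some cycle $j$ starts in slot $t-a+1$ and has $\ell_j>a$. At most one cycle starts in that slot. Splitting according to $G_j$ and using \eqref{eq:good},
\[
\PP(a_1(t)=a)\le Cr^a+\sum_j\E[\mathbb I_{G_j^c}S_j(a)].
\]
Multiply by $\beta^a$ and sum over $a$. Then \eqref{eq:cup} and \eqref{eq:bad} give \eqref{eq:stable}.

\textit{Regret.} The ages during cycle $j$ are $1,\dots,\ell_j-1,0$. The conditional mean of its cost minus $\bar c\,\ell_j$ is therefore
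\[
e_j=\sum_{a\ge0}(c_1(a)-\bar c)S_j(a).
\]
At most $T$ cycles start by slot $T$, and whether cycle $j$ does so is known before it begins. Completing the last of them adds a nonnegative cost and at most $1/\min_k\mu_k$ slots in expectation. Hence
\begin{equation}\label{eq:cycles}
R(T)\le\sum_{j\le T}\E|e_j|+\frac{\bar c}{\min_k\mu_k}.
\end{equation}

By \eqref{eq:bad}, the events $G_j^c$ contribute $O(1)$ to this sum. On $G_j$ we have $|e_j|\le C$ by \eqref{eq:good}. Suppose in addition that cycle $j>N$ begins on a certified best channel. Then $S_j(a)=q_*^a$ for $a\le h_j$. Since $\sum_a(c_1(a)-\bar c)q_*^a=0$, we get $|e_j|\le C(\beta r)^{h_j}\le Cj^{-2}$. These cycles also contribute $O(1)$.

It remains to count the other cycles $N<j\le T$ on which $G_j$ holds. If such a cycle begins on a channel $k$ with $q_k>q_*$, then $2\delta_k\ge q_k-q_*$. If it begins on an uncertified best channel $k$, then $2\delta_k>r-q_*\ge r-\kappa^*$. In both cases $n_k\le C\log T$, and the cycle increases $n_k$ by one. There are thus $O(\log T)$ such cycles, and \eqref{eq:cycles} gives $R(T)=O(\log T)$. \hfill$\square$

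\end{document}
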